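\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Maximum-a-posteriori credible regions for low-dimensional image features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a convex inverse problem with $n$ unknowns, the images whose negative log-posterior is below roughly $\rho+n$ form a credible region, where $\rho$ is the value at the maximum-a-posteriori estimate. This region is mostly used to examine features of dimension $m\ll n$. This paper determines how far the threshold can be lowered when only the feature has to be covered. For Gaussian noise, an $\ell_1$ or total-variation prior, and any linear forward operator, the threshold $\sqrt{(\rho+m)(\rho+2n)}+O(\sqrt n)$ is valid for every dataset. The arithmetic mean of $\rho$ and $\rho+2n$ is thus replaced, essentially, by their geometric mean. If coverage is averaged over the data that the model generates, the threshold falls to $\rho+O(\sqrt{mn})$, with an explicit dominating distribution. For a single pixel and the $\ell_1$ prior, the first threshold is optimal to within $O(\sqrt n)$ for every $\rho$, and the second has the optimal leading constant. Under a positivity constraint neither reduction is possible. The proofs combine Gaussian scale mixtures with a scaling argument and with Gromov's waist inequality.
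\end{abstract}

\section{Introduction}

Many imaging methods compute a maximum-a-posteriori (MAP) estimate $\hat x$ by minimising a convex negative log-posterior $g_y$ on $\R^n$. Pereyra \cite{Pereyra} showed that the minimum value $\rho=g_y(\hat x)$ also delivers a credible region: for $\alpha\in(4e^{-n/3},1)$, the set
\begin{equation}\label{old}
\bigl\{x: g_y(x)\le \rho+n+\sqrt{16n\log(3/\alpha)}\bigr\}
\end{equation}
has posterior probability at least $1-\alpha$. Local credible intervals and hypothesis tests for image structures have since been built on this set \cite{Cai,Liaudat,Repetti}.

These analyses usually concern a few linear functionals of the image, such as the intensity of a lesion. Examining them with a region designed to cover the whole image is conservative, as \cite{Pereyra} points out. The remedy suggested there is to work with the marginal posterior, which is generally intractable.

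We ask a different question. \emph{If we keep the sublevel sets of $g_y$, so that all computations remain convex programs, but only require an $m$-dimensional projection to be credible, how low can the threshold be?} For a Gaussian posterior the excess over $\rho$ is about $m/2$. For general log-concave posteriors we shall see that it remains about $n$, even when $m=1$. The $\ell_1$ and total-variation models of \cite{Pereyra} lie between these extremes. For them we obtain two thresholds, one valid for every dataset and one valid on average over datasets. Like \eqref{old}, both are computed from $\rho$ and the dimensions alone.

Section \ref{sec:setting} specifies the models and the regions. Section \ref{sec:method} derives the two thresholds, proves their optimality and discusses related work. Section \ref{sec:numbers} evaluates them for the experiments of \cite{Pereyra}, and Section \ref{sec:conclusion} concludes.

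\section{Bayesian uncertainty quantification for image features}\label{sec:setting}

Let $y=Ax+w$, where $x\in\R^n$ and $w$ is a standard Gaussian vector. We consider posterior distributions $\Pi_y$ with density $e^{-g_y(x)}/Z_y$, where
\begin{equation}\label{model}
g_y(x)=\tfrac12\|y-Ax\|^2+\phi(x),\qquad \phi(x)=\sum_{i=1}^N\|D_ix\|.
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm and the $D_i$ are arbitrary $k\times n$ matrices. The noise level is absorbed in $y$ and $A$, and the regularisation parameter in the $D_i$. We write $\cN=\{x:\phi(x)=0\}$ and assume only that $\cN\cap\ker A=\{0\}$, so that $g_y$ is coercive and the posterior is proper. Throughout,
$$
\nu=N+n,\qquad \rho=g_y(\hat x)=\min g_y\ge0 ,
$$
with $g_y$ normalised as in \eqref{model}. The $\ell_1$ prior and the isotropic total-variation prior both have $\nu=2n$. Group-sparsity and analysis priors are also of the form \eqref{model}.

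A \emph{feature} is a vector $Lx$, where $L$ is an $m\times n$ matrix of rank $m\ge1$. Its profile and its regions are
$$
G_y(u)=\min\{g_y(z):Lz=u\},\qquad
\cR(\gamma)=\{u:G_y(u)\le\gamma\}=L\{z:g_y(z)\le\gamma\}.
$$
We seek a small $\gamma$ with $\Pi_y[Lx\in\cR(\gamma)]\ge1-\alpha$. When $m=1$, the region is an interval whose endpoints solve two convex programs. A hypothesis $Lx\in U$, with $U$ closed and convex, is rejected when $\min\{g_y(z):Lz\in U\}>\gamma$. This is the knockout test of \cite{Pereyra} with the surrogate image optimised, in the manner of \cite{Repetti}. The optimisation is essential here, because $\{g_y\le\gamma\}$ itself may have very little posterior mass.

We shall use the classical Gaussian mixture identity \cite{Andrews}
$$
e^{-s}=\int_0^\infty(2\pi\tau)^{-1/2}e^{-\tau/2-s^2/(2\tau)}\,d\tau,\qquad s\ge0.
$$
For $\tau\in(0,\infty)^N$ put $S_\tau=\sum_i\tau_i$ and $Q_\tau=\sum_iD_i^\top D_i/\tau_i$, and let $\omega(d\tau)=\prod_i(2\pi\tau_i)^{-1/2}d\tau_i$. The identity and the Cauchy--Schwarz inequality give
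\begin{equation}\label{mix}
e^{-\phi(x)}=\int e^{-(S_\tau+x^\top Q_\tau x)/2}\,\omega(d\tau),
\qquad
\phi(x)\le\sqrt{S_\tau\,x^\top Q_\tau x}.
\end{equation}
Finally, $\chi_j$ denotes the length of a standard Gaussian vector in $\R^j$, and $\Gamma_j$ a gamma variable with shape $j$ and unit scale. Such variables are independent when they appear together.

\section{Credible regions for features by convex optimisation}\label{sec:method}

\subsection{Proposed thresholds}

For $\alpha\in(0,1)$ let
$$
\delta_\alpha=\sqrt{2(\nu+m)\log(1/\alpha)}+\log(1/\alpha).
$$
The first result gives the same kind of guarantee as \eqref{old}. It holds for each $y$, and the feature may be chosen after seeing the data.

\begin{theorem}\label{thm:every}
For every model \eqref{model}, every $y$ and every $L$ of rank $m$,
$$
\Pi_y[Lx\in\cR(\gamma_\alpha)]\ge1-\alpha,
\qquad\text{where}\quad
\gamma_\alpha=\sqrt{(\rho+m)(\rho+\nu)}+\delta_\alpha .
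$$
\end{theorem}

\noindent\textit{Proof.} We replace a posterior sample $x$ by an image $\tilde x$ with the same feature, from which the other Gaussian fluctuations have been removed. Define
$$
q_{\tau,y}(x)=\|y-Ax\|^2+x^\top Q_\tau x,\qquad H_\tau=A^\top A+Q_\tau\succ0,
$$
and let $\mu_\tau$ and $q^*_{\tau,y}$ be the minimiser and the minimum of $q_{\tau,y}$. By \eqref{mix}, $\Pi_y$ is the $x$-marginal of the law $Z_y^{-1}e^{-(S_\tau+q_{\tau,y}(x))/2}\,dx\,\omega(d\tau)$. Under this law $x$ given $\tau$ is Gaussian with mean $\mu_\tau$ and covariance $H_\tau^{-1}$, and
\begin{equation}\label{Z}
Z_y=(2\pi)^{n/2}\int(\det H_\tau)^{-1/2}e^{-(S_\tau+q^*_{\tau,y})/2}\,\omega(d\tau).
\end{equation}
Let $\tilde x-\mu_\tau$ be the projection of $x-\mu_\tau$ on the orthogonal complement of $\ker L$, both taken in the inner product defined by $H_\tau$. Then $L\tilde x=Lx$, and so $G_y(Lx)\le g_y(\tilde x)$. The theorem therefore follows from the next two lemmas.

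\begin{lemma}\label{lem:mgf}
The variable $V=g_y(\tilde x)$ satisfies, for all $0<c\le b<1$,
\begin{equation}\label{mgf}
\E\,e^{\theta V}\le b^{-\nu}c^{-m}e^{(1-bc)\rho},
\qquad\text{where}\quad\theta=\sqrt{(1-b^2)(1-c^2)}.
\end{equation}
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem:mgf}.} Put $h_\tau(z)=bc\|y-Az\|^2+c^2z^\top Q_\tau z$. We have $\theta\le1-bc$, and \eqref{mix} gives $2\theta\phi(z)\le(1-b^2)S_\tau+(1-c^2)z^\top Q_\tau z$. Hence
$$
2\theta g_y(z)\le(1-b^2)S_\tau+q_{\tau,y}(z)-h_\tau(z)\qquad\text{for all }z.
$$
Given $\tau$, the $H_\tau$-orthonormal coordinates $\zeta\in\R^m$ of $\tilde x-\mu_\tau$ are standard Gaussian, and $q_{\tau,y}(\tilde x)=q^*_{\tau,y}+\|\zeta\|^2$. Since $b\ge c$, the matrix of the quadratic part of $h_\tau$ is at least $c^2H_\tau$. It follows that
\begin{align}
\E\{e^{\theta V}\mid\tau\}
&\le e^{[(1-b^2)S_\tau+q^*_{\tau,y}]/2}\,(2\pi)^{-m/2}\int_{\R^m}e^{-h_\tau(\tilde x(\zeta))/2}\,d\zeta\nonumber\\
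&\le c^{-m}e^{[(1-b^2)S_\tau+q^*_{\tau,y}-\min h_\tau]/2}.\label{cond}
\end{align}

We now compare with the modified observation $y'=y-(1-bc)A\hat x$. Write $\hat e=y-A\hat x$. Since $Q_{b^2\tau}=b^{-2}Q_\tau$, convexity of the squared norm gives, for every $z$,
$$
q_{b^2\tau,y'}(bc\,z)=\|bc(y-Az)+(1-bc)\hat e\|^2+c^2z^\top Q_\tau z
\le h_\tau(z)+(1-bc)\|\hat e\|^2 .
$$
Thus $\min h_\tau\ge q^*_{b^2\tau,y'}-(1-bc)\|\hat e\|^2$. Moreover $H_{b^2\tau}\preceq b^{-2}H_\tau$, so that $(\det H_\tau)^{-1/2}\le b^{-n}(\det H_{b^2\tau})^{-1/2}$. Integrating \eqref{cond} against the law of $\tau$, which is the normalised integrand of \eqref{Z}, we obtain
$$
Z_y\,\E\,e^{\theta V}\le \frac{e^{(1-bc)\|\hat e\|^2/2}}{b^{n}c^{m}}\,
(2\pi)^{n/2}\!\int(\det H_{b^2\tau})^{-1/2}e^{-(S_{b^2\tau}+q^*_{b^2\tau,y'})/2}\,\omega(d\tau).
$$
The substitution $\tau'=b^2\tau$ has $\omega(d\tau)=b^{-N}\omega(d\tau')$. By \eqref{Z}, the right-hand side is therefore $b^{-\nu}c^{-m}e^{(1-bc)\|\hat e\|^2/2}Z_{y'}$. Lastly, a translation and the triangle inequality for $\phi$ give
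$$
Z_{y'}=\int e^{-\|y-Az\|^2/2-\phi(z-(1-bc)\hat x)}\,dz\le e^{(1-bc)\phi(\hat x)}Z_y .
$$
As $\rho=\|\hat e\|^2/2+\phi(\hat x)$, this proves \eqref{mgf}. \qed

\begin{lemma}\label{lem:chernoff}
Let $\rho\ge0$ and $1\le m\le\nu$, and put $M=\sqrt{(\rho+m)(\rho+\nu)}$. If a random variable $V$ satisfies \eqref{mgf} for all $0<c\le b<1$, then $\Prob[V>M+\delta_\alpha]\le\alpha$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem:chernoff}.} Let $a=\sqrt{(\rho+m)/(\rho+\nu)}\le1$ and $\bar a=(a+1/a)/2\ge1$. Given $\theta\in(0,1)$, choose
$$
b^2=\frac{1-\theta^2}{1+a\theta},\qquad c^2=\frac{1-\theta^2}{1+\theta/a}.
$$
Then $0<c\le b<1$ and $(1-b^2)(1-c^2)=\theta^2$. The inequality between the arithmetic and geometric means gives $bc\ge(1-\theta^2)/(1+\bar a\theta)\ge1-\bar a\theta$. Using $\log(1+s)\le s$, we find
$$
\log\E\,e^{\theta V}\le\theta\Bigl(\frac{\nu a}{2}+\frac{m}{2a}+\rho\bar a\Bigr)-\frac{\nu+m}{2}\log(1-\theta^2)
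\le\theta M+\frac{(\nu+m)\theta^2}{2(1-\theta)} .
$$
Markov's inequality, with $\theta/(1-\theta)=\sqrt{2\log(1/\alpha)/(\nu+m)}$, proves the lemma and with it Theorem \ref{thm:every}. \qed

\medskip
When $\nu=2n$ and $m\ll n$, the excess $\gamma_\alpha-\rho$ is of order $\sqrt{n(\rho+m)}$ for $\rho\le n$, and it approaches $n$ only when $\rho\gg n$. The second result removes the dependence on $\rho$ when the feature is fixed in advance and coverage is averaged over the data.

We say that $(x,y)$ is \emph{drawn from the model} if $y=Ax+w$ and $x=x_\perp+x_0$, where $x_\perp$ has density proportional to $e^{-\phi}$ on $\cN^\perp$ and is independent of $w$, and $x_0\in\cN$ is arbitrary and fixed. For total variation, $x_0$ is the mean grey level, on which the prior is flat. For $\sigma,R\ge0$ define
\begin{equation}\label{Psi}
\Psi(\sigma,R)=\max_{a_1^2+a_2^2\le R^2}\bigl(\sigma a_1+\tfrac12a_2^2\bigr)=\sigma R+\tfrac12(R-\sigma)_+^2 .
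\end{equation}

\begin{theorem}\label{thm:average}
Fix $L$ of rank $m$ and let $(x,y)$ be drawn from the model. For every $t>0$,
$$
\E\bigl\{\Pi_y[Lx\notin\cR(\rho+t)]\bigr\}=\Prob[Lx\notin\cR(\rho+t)]\le\Prob[\Psi(\chi_\nu,\chi_m)>t].
$$
The $(1-\alpha)$-quantile $t_\alpha$ of $\Psi(\chi_\nu,\chi_m)$ satisfies $t_\alpha\le\sqrt{m\nu}+\delta_\alpha$. For fixed $m$ and $\alpha$, the ratio $t_\alpha/\sqrt\nu$ tends to the $(1-\alpha)$-quantile of $\chi_m$ as $\nu\to\infty$.
\end{theorem}

\noindent\textit{Proof.} With $y=Ax+w$, the quantity $G_y(Lx)-\rho$ equals
$$
T(x,w)=f_{\ker L}(x,w)-f_{\R^n}(x,w),\qquad
f_W(x,w)=\min_{z\in W}\bigl\{\tfrac12\|w-Az\|^2+\phi(x+z)\bigr\}.
$$
For each subspace $W$ the function $f_W$ is finite, convex and even, so $T$ is continuous and even. We first bound $T$ for Gaussian $x$. The tool is Gromov's waist inequality \cite{Gromov}, in the form for odd maps proved by Akopyan and Karasev \cite[Theorem 4.2]{AK}.

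\begin{lemma}[\cite{AK}]\label{lem:waist}
Let $F:\R^d\to\R^m$ be continuous and odd, with $m<d$, and let $p$ be a standard Gaussian vector in $\R^d$. Then $\Prob[\operatorname{dist}(p,F^{-1}(0))\ge R]\le\Prob[\chi_m\ge R]$ for all $R>0$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $B$ be an $n\times n$ matrix with $\phi(B\xi)\le\sigma\|\xi\|$ for all $\xi$. If $(\xi,w)$ is standard Gaussian, then $T(B\xi,w)$ is stochastically dominated by $\Psi(\sigma,\chi_m)$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem:gauss}.} The set $K=\{v:\langle v,z\rangle\le\phi(z)\text{ for all }z\}$ is convex and symmetric, and $\|B^\top v\|\le\sigma$ on $K$. For $p=(\xi,w)$ write $T(p)=T(B\xi,w)$ and
$$
J(v,e;p)=\langle v,B\xi\rangle+\langle e,w\rangle-\tfrac12\|e\|^2 .
$$
For every subspace $W$ we have the duality formula
\begin{equation}\label{dual}
f_W(B\xi,w)=\max\{J(v,e;p):\ v\in K,\ v-A^\top e\in W^\perp\}.
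\end{equation}
Indeed, $\frac12\|w-Az\|^2+\phi(B\xi+z)\ge J(v,e;p)+\langle v-A^\top e,z\rangle$ for all $v\in K$, $e$ and $z$. At a minimiser $z\in W$, the optimality condition supplies a feasible pair with $e=w-Az$ and $v\in\partial\phi(B\xi+z)$, and this pair gives equality.

Fix $R>0$ and $t=\Psi(\sigma,R)$. Take finitely many points $p_j=(\xi_j,w_j)$, $j=1,\dots,l$, with $T(p_j)>t$. Let $(v_j,e_j)$ attain \eqref{dual} at $p_j$ for $W=\ker L$, and set $u_j=v_j-A^\top e_j$. For negative indices put $(p_{-j},v_{-j},e_{-j},u_{-j})=-(p_j,v_j,e_j,u_j)$; by symmetry these have the same properties. The map
$$
F(p)=\sum_{1\le|j|\le l}(R-\|p-p_j\|)_+\,u_j
$$
is continuous and odd, with values in the $m$-dimensional space $(\ker L)^\perp$.

We claim that every zero $p=(\xi,w)$ of $F$ is at distance at least $R$ from all the $p_j$. Otherwise, normalising the coefficients in $F(p)$ gives probability weights $\lambda_j$, carried by points with $\|p_j-p\|<R$, such that $\sum_j\lambda_ju_j=0$. The averages $\bar v=\sum_j\lambda_jv_j$ and $\bar e=\sum_j\lambda_je_j$ are then feasible in \eqref{dual} for $W=\R^n$. Consequently $T(p_j)\le J(v_j,e_j;p_j)-J(\bar v,\bar e;p_j)$ for every $j$. Averaging over $j$, and using that $v_j-\bar v$ and $e_j-\bar e$ have weighted mean zero, we obtain
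\begin{align*}
t&<\sum_j\lambda_j\Bigl[\langle B^\top(v_j-\bar v),\xi_j-\xi\rangle+\langle e_j-\bar e,w_j-w\rangle-\tfrac12\|e_j-\bar e\|^2\Bigr]\\
&\le\sigma\Bigl(\sum_j\lambda_j\|\xi_j-\xi\|^2\Bigr)^{1/2}+\frac12\sum_j\lambda_j\|w_j-w\|^2\ \le\ \Psi(\sigma,R).
\end{align*}
The second inequality uses $\sum_j\lambda_j\|B^\top(v_j-\bar v)\|^2\le\sum_j\lambda_j\|B^\top v_j\|^2\le\sigma^2$. This contradiction proves the claim.

Now let $C$ be a compact subset of $\{T>t\}$, let $0<\eta<R$, and choose the $p_j$ to be an $\eta$-net in $C$. Every point of $C$ is at distance at least $R-\eta$ from $F^{-1}(0)$, so Lemma \ref{lem:waist} gives $\Prob[C]\le\Prob[\chi_m\ge R-\eta]$. Letting $\eta\to0$ and taking the supremum over $C$ yields $\Prob[T>\Psi(\sigma,R)]\le\Prob[\chi_m\ge R]$. The lemma follows because $\Psi(\sigma,\cdot)$ is an increasing bijection of $[0,\infty)$. \qed

\medskip
We return to Theorem \ref{thm:average}. By \eqref{mix} we may write $x_\perp=B_\tau\xi$. Here $\xi$ is standard Gaussian, $B_\tau$ is the square root of the pseudo-inverse of $Q_\tau$, and $\tau$ is independent of $(\xi,w)$ with law proportional to
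$$
e^{-S_\tau/2}\det(Q_\tau|_{\cN^\perp})^{-1/2}\,\omega(d\tau).
$$
Let $r=\dim\cN^\perp\le n$. Apart from the exponential factor, the Lebesgue density of $\tau$ is homogeneous of degree $(r-N)/2$ on $(0,\infty)^N$. Hence $S_\tau$ has the law of $\chi^2_{N+r}$. By \eqref{mix} again, $\phi(B_\tau\xi)\le\sqrt{S_\tau}\,\|\xi\|$. Since $T(x,w)=T(x_\perp,w)$ and $\Psi$ is nondecreasing in $\sigma$, Lemma \ref{lem:gauss} applied conditionally on $\tau$ gives the inequality in the theorem.

For the equality, let $P$ be the orthogonal projector on $(A\cN)^\perp$. As $A$ is injective on $\cN$, the map $x\mapsto(x_\perp,y-Ax)$ is an affine bijection from $\R^n$ onto $\{(x_\perp,w):P(Ax_\perp+w)=Py\}$. It carries $\Pi_y$ to the density proportional to $e^{-\phi(x_\perp)-\|w\|^2/2}$ on this affine space, which is the conditional law of $(x_\perp,w)$ given $Py$. Thus $\Pi_y[T>t]=\Prob[T>t\mid Py]$, and we take expectations.

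Finally, let $b,c,\theta$ be as in \eqref{mgf}. Since $\theta\le1-c^2$, definition \eqref{Psi} gives $2\theta\Psi(\sigma,R)\le(1-b^2)\sigma^2+(1-c^2)R^2$. So $\Psi(\chi_\nu,\chi_m)$ satisfies \eqref{mgf} with $\rho=0$, and Lemma \ref{lem:chernoff} bounds $t_\alpha$. The limit holds because $\chi_\nu/\sqrt\nu\to1$ in probability. \qed

\medskip
Two consequences of Theorem \ref{thm:average} are useful in applications. First, by Markov's inequality, $\cR(\rho+t_{\alpha\varepsilon})$ has posterior probability at least $1-\alpha$ outside a set of datasets of probability at most $\varepsilon$. Second, by the union bound, a feature may be selected after seeing the data from $l$ prespecified candidates, provided $t_{\alpha/l}$ is used. For fixed $\alpha$, an excess of order $\sqrt{\nu m\log(en/m)}$ therefore covers all sets of $m$ pixels simultaneously.

\subsection{Optimality analysis}

We now show that the thresholds cannot be substantially lowered without information about $A$. We use two standard facts about a real log-concave variable $X$: Gr\"unbaum's inequality $\Prob[X\le\E X]\ge1/e$, and, when $X$ is symmetric, $\E X^2\le2(\E|X|)^2$. The first result concerns a single pixel.

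\begin{theorem}\label{thm:pixel}
Let $n\ge2$, $\phi(x)=\|x\|_1$ and $Lx=x_1$.
\begin{enumerate}
\item[(i)] For all $\rho>0$ and $u>0$ there are $A$ and $y$ with $\min g_y=\rho$ and
$$
\Pi_y\Bigl[x_1\in\cR\bigl(\sqrt{\rho(\rho+2n-2)}-u\sqrt n\bigr)\Bigr]\le6/u^2 .
$$
\item[(ii)] For $(x,y)$ drawn from the model and every $t>0$,
$$
\sup_A\,\Prob[x_1\notin\cR(\rho+t)]\ge\Prob[\chi_{2n-2}\,\chi_1>t].
$$
\item[(iii)] If the constraint $x\ge0$ is added to the prior and to $g_y$, the supremum in (ii) is at least $\Prob[\Gamma_{n-1}>t]$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof.} Let $s(x)=x_2+\dots+x_n$ and $Ax=\kappa(x_1+\epsilon s(x))$, with $\kappa>0$ and $0<\epsilon<1$. Write $w=y-Ax$. If $z_1=x_1$ and $w'=y-Az$, then $s(z)=s(x)+(w-w')/(\kappa\epsilon)$ and $g_y(z)\ge w'^2/2+|x_1|+|s(z)|$. Using the triangle inequality and minimising over $w'$ gives
\begin{equation}\label{lower}
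G_y(x_1)\ge|x_1|+|s(x)|-\frac{|w|}{\kappa\epsilon}-\frac1{2\kappa^2\epsilon^2}.
\end{equation}

(i) Take $\epsilon^2=\rho/(\rho+2n-2)$ and $y=\kappa\rho+1/(2\kappa)$. For large $\kappa$,
$$
\min g_y=\min_{a\in\R}\{|a|+(y-\kappa a)^2/2\}=\rho .
$$
Use the coordinates $(w,x_2,\dots,x_n)$, in which $x_1=\rho-\epsilon s+1/(2\kappa^2)-w/\kappa$, and let $\kappa\to\infty$. By dominated convergence the posterior converges in total variation. In the limit $(x_2,\dots,x_n)$ has law proportional to
$$
e^{-2(\epsilon s-\rho)_+}\,d\mathrm{P}_\epsilon,\qquad\text{where}\quad
d\mathrm{P}_\epsilon\propto\prod_{i\ge2}e^{-|x_i|+\epsilon x_i}\,dx_i .
$$
The right-hand side of \eqref{lower} converges pointwise to $|\rho-\epsilon s|+|s|$, which is at least $X=\rho+(1-\epsilon)s$.

Under the probability $\mathrm{P}_\epsilon$, the sum $s$ has the law of $\Gamma_{n-1}/(1-\epsilon)-\Gamma'_{n-1}/(1+\epsilon)$. Its mean is $M_0=\sqrt{\rho(\rho+2n-2)}$, and $\epsilon M_0=\rho$. So $X$ has mean $M_0$ and variance at most $2n$. The weight $e^{-2(\epsilon s-\rho)_+}$ is at most one, and by Gr\"unbaum's inequality its mean is at least $1/e$. By Chebyshev's inequality, the limiting posterior probability of $X\le M_0-u\sqrt n$ is at most $2e/u^2<6/u^2$. Any sufficiently large $\kappa$ now gives (i).

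(ii) and (iii) Take $\kappa=\epsilon^{-2}$ and let $\epsilon\to0$ with $(x,w)$ fixed. Evaluating $g_y$ at $(y/\kappa,0,\dots,0)$ shows that $\rho\le|x_1+\epsilon s+\epsilon^2w|\to|x_1|$. In case (iii) this point is eventually feasible, since $x_1>0$ almost surely, and the constraint can only increase $G_y$. In both cases \eqref{lower} gives $\liminf\{G_y(x_1)-\rho\}\ge|s(x)|$. The variable $|s(x)|$ has the law of $\chi_{2n-2}\chi_1$ under the Laplace prior, by the mixture identity, and the law of $\Gamma_{n-1}$ under the constrained prior. Fatou's lemma concludes the proof. \qed

\medskip
Since $\sqrt{(\rho+1)(\rho+2n)}-\sqrt{\rho(\rho+2n-2)}\le3+\sqrt{2n}$, part (i) shows that, for fixed $\alpha$, Theorem \ref{thm:every} is optimal to within $O(\sqrt n)$, uniformly in $\rho$. Part (ii) shows that the leading constant of $t_\alpha$ is optimal. Part (iii) shows that positivity restores the excess $n$, so neither theorem extends to all log-concave models. Nor do they extend to all norms $\phi$. If $\phi(x)=\|x\|_\infty$ and $A=0$, then $G_y(x_1)-\rho=|x_1|$, which is distributed as $\Gamma_{n+1}$ times an independent uniform variable on $[0,1]$.

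The next result shows that the order $\sqrt{mn}$ is also correct for larger features, and for total variation.

\begin{theorem}\label{thm:m}
Let $\phi$ be as in \eqref{model}, let $r=\dim\cN^\perp$, and suppose that $1\le m\le r^2/(2k(k+1)N)$. There are $A$ and $L$, with $L$ of rank $m$, such that for every $y$
$$
\Pi_y\Bigl[G_y(Lx)\ge\rho+\frac r4\sqrt{\frac m{kN}}\Bigr]\ge\frac18 .
$$
\end{theorem}

\noindent\textit{Proof.} Let $A$ be the orthogonal projector on $\cN$. Then $g_y\ge\rho+\phi$, and under $\Pi_y$ the component $x_\perp$ has its prior law. Put $\beta_i=\E\|D_ix\|^2$ and $\beta=\sum_i\beta_i$. By homogeneity $\phi(x)$ has the law of $\Gamma_r$. Hence $\sum_i\sqrt{\beta_i}\ge r$ and $\beta\ge r^2/N$.

By Pr\'ekopa's theorem, the density of $D_ix$ on the range of $D_i$ is $e^{-\|z\|}$ times an even log-concave function. That function is nonincreasing along rays, so $\|D_ix\|$ is stochastically dominated by $\Gamma_k$. Therefore $\beta_i\le k(k+1)\le\beta/(2m)$. Collecting indices one at a time, we can form disjoint sets $I_1,\dots,I_m$ with $\beta/(2m)\le\sum_{i\in I_j}\beta_i\le\beta/m$.

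For unit vectors $e_i\in\R^k$ define $\ell_j(z)=\sum_{i\in I_j}\langle e_i,D_iz\rangle$. The average of $\E\,\ell_j(x)^2$ over independent uniform $e_i$ is $\sum_{i\in I_j}\beta_i/k$. We may thus fix the $e_i$ so that $\E\,\ell_j(x)^2\ge\beta/(2km)$ for every $j$. Let $L$ have rank $m$ and a row space containing all the $\ell_j$. Since $\sum_j|\ell_j(z)|\le\phi(z)$ for all $z$, we have $G_y(Lx)-\rho\ge X$, where $X=\sum_j|\ell_j(x)|$. Each $\ell_j(x)$ is symmetric and log-concave, so
$$
\E X\ge\tfrac12\sqrt{m\beta/k}\ge\tfrac r2\sqrt{m/(kN)},
$$
and Minkowski's inequality gives $\E X^2\le2(\E X)^2$. By the Paley--Zygmund inequality, $X\ge\E X/2$ with probability at least $1/8$. \qed

\subsection{Connections with other approaches}

The region \eqref{old} rests on the concentration inequality of Bobkov and Madiman \cite{BM}, whose sharp form is due to Fradelizi, Madiman and Wang \cite{FMW}. Such refinements affect only the term of order $\sqrt n$. Indeed, if $A=0$ and $\phi$ is a norm, then $g_y(x)-\rho$ has the law of $\Gamma_n$. No threshold that covers the whole image for every $A$ can therefore have an excess below the corresponding gamma quantile. For Gaussian likelihoods, Dalalyan, Grappin and Paris \cite[Proposition 2]{DGP} subtract $\frac12\E\|A(x-\hat x)\|^2$ from the bound $\rho+n$ on $\E\,g_y(x)$. That correction is a posterior expectation and again concerns the whole image. The MAP-based methods for local structures in \cite{Cai,Liaudat,Repetti} use the threshold \eqref{old}. We know of no earlier threshold for \eqref{model} that exploits the dimension of the feature and holds for every $A$.

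The quantity $G_y(Lx)-\rho$ is a penalised profile log-likelihood ratio. For $\phi=0$, Lemma \ref{lem:gauss} returns the classical law $\chi_m^2/2$ of Wilks \cite{Wilks}. A frequentist counterpart of our question is whether optimisation-based intervals in constrained least squares can be calibrated for one functional at a time. Batlle et al.\ \cite{Batlle} show that the chi-square calibration can fail under positivity constraints, and Theorem \ref{thm:pixel}(iii) is a Bayesian obstruction of a similar kind.

Gaussian scale mixtures are standard in Bayesian computation \cite{Park}, and have been used to transfer Gaussian inequalities to other measures \cite{ENT}. Controlling exponential moments through a rescaled normalising constant is also the idea behind \cite{FMW}. The averaging step in Lemma \ref{lem:gauss} resembles the usual proof of Kirszbraun's extension theorem.

\section{Numerical illustration}\label{sec:numbers}

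Table \ref{tab} evaluates the thresholds for a scalar feature in the three experiments of \cite{Pereyra}, all of which have $\nu=2n$. The values of $\rho$ are recovered from the rounded thresholds reported there, and no reconstructions were run. The last row uses the large-$\nu$ value $t_{0.01}\approx2.576\sqrt{2n}$.

\begin{table}[ht]
\centering
\begin{tabular}{lrrr}
\hline
 & MRI, high SNR & MRI, low SNR & Microscopy\\
\hline
$n$ & $16\,384$ & $16\,384$ & $65\,536$\\
$\rho$ & $135\,000$ & $11\,300$ & $35\,000$\\
\hline
Region \eqref{old} & $17\,600$ & $17\,600$ & $68\,000$\\
Quantile of $\Gamma_n$ & $16\,700$ & $16\,700$ & $66\,100$\\
Theorem \ref{thm:every} & $16\,000$ & $11\,600$ & $42\,300$\\
Theorem \ref{thm:average} & $470$ & $470$ & $930$\\
\hline
\end{tabular}
\caption{Excess of the threshold over $\rho$, rounded, for $m=1$ and $\alpha=0.01$.}\label{tab}
\end{table}

Relative to \eqref{old}, Theorem \ref{thm:every} lowers the excess by between $9\%$ and $38\%$ while guaranteeing the posterior probability of the interval for the data at hand. Theorem \ref{thm:average} divides the excess by about $38$ for MRI and $73$ for microscopy. Its guarantee is an average over images drawn from the prior, so it does not certify a particular image that is atypical of the prior.

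\section{Conclusion}\label{sec:conclusion}

For Gaussian linear models with $\ell_1$ or total-variation priors, projections of MAP sublevel sets are credible at a lower threshold than the one guaranteed for the sets themselves. For every dataset, the geometric mean $\sqrt{(\rho+m)(\rho+2n)}$ suffices up to a term of order $\sqrt n$. On average over datasets, an excess of order $\sqrt{mn}$ suffices, and this order is necessary for both priors. Using the new thresholds only changes one constant in the convex programs that compute the intervals and tests.

Two questions remain open. The lower bounds match the leading constants for the $\ell_1$ prior with $m=1$, but we have not determined the best constants for total variation or for $m\ge2$. Also, for redundant dictionaries with $N\gg n$ the threshold of Theorem \ref{thm:every} can exceed that of \eqref{old}, and we do not know whether $\nu$ can always be replaced by $2n$.

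\begin{thebibliography}{99}

\bibitem{AK} A. Akopyan and R. Karasev. Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2020. arXiv:1808.07350 (whose numbering we follow).

\bibitem{Andrews} D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. \emph{J. Roy. Statist. Soc. B}, 36:99--102, 1974.

\bibitem{Batlle} P. Batlle, P. Patil, M. Stanley, H. Owhadi and M. Kuusela. Optimization-based frequentist confidence intervals for functionals in constrained inverse problems: resolving the Burrus conjecture. arXiv:2310.02461.

\bibitem{BM} S. Bobkov and M. Madiman. Concentration of the information in data with log-concave distributions. \emph{Ann. Probab.}, 39:1528--1543, 2011.

\bibitem{Cai} X. Cai, M. Pereyra and J. D. McEwen. Uncertainty quantification for radio interferometric imaging: II. MAP estimation. arXiv:1711.04819.

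\bibitem{DGP} A. S. Dalalyan, E. Grappin and Q. Paris. On the exponentially weighted aggregate with the Laplace prior. arXiv:1611.08483.

\bibitem{ENT} A. Eskenazis, P. Nayar and T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. arXiv:1611.04921.

\bibitem{FMW} M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. arXiv:1508.04093.

\bibitem{Gromov} M. Gromov. Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.}, 13:178--215, 2003.

\bibitem{Liaudat} T. I. Liaudat et al. Scalable Bayesian uncertainty quantification with data-driven priors for radio interferometric imaging. arXiv:2312.00125.

\bibitem{Park} T. Park and G. Casella. The Bayesian lasso. \emph{J. Amer. Statist. Assoc.}, 103:681--686, 2008.

\bibitem{Pereyra} M. Pereyra. Maximum-a-posteriori estimation with Bayesian confidence regions. \emph{SIAM J. Imaging Sci.}, 10:285--302, 2017. arXiv:1602.08590.

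\bibitem{Repetti} A. Repetti, M. Pereyra and Y. Wiaux. Scalable Bayesian uncertainty quantification in imaging inverse problems via convex optimization. arXiv:1803.00889.

\bibitem{Wilks} S. S. Wilks. The large-sample distribution of the likelihood ratio for testing composite hypotheses. \emph{Ann. Math. Statist.}, 9:60--62, 1938.

\end{thebibliography}

\end{document}
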